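# Particle Mean Field Variational Bayes Can Be Exponentially Faster than Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes is usually presented as giving up accuracy to avoid the burn-in of Markov chain Monte Carlo. We prove that it can avoid an exponentially long burn-in with no asymptotic loss of accuracy. The setting is the spiked tensor model with $n$ binary parameters, fixed odd order $k\ge 49$ and signal strength $Cn^{k/4}\le\lambda\le n^{k/2-\sqrt k-4}$. Particle mean field Variational Bayes, started from the prior with polynomially many particles, reaches the posterior in $O(\log n)$ sweeps. With one particle the same algorithm is a Gibbs sampler, and it stays asymptotically uncorrelated with the parameter for $e^n$ steps. This failure survives any post-processing of the chain and any warm start computed from at most $n^{k-2}/\lambda^2$ likelihood evaluations. It follows from a structural theorem: in exponential time, a cold single-site sampler examines only $n^{O(\sqrt k)}$ linear functionals of a Gaussian $k$-tensor.

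## 1 Introduction

Two families of methods dominate the computation of a posterior distribution $\pi$. Markov chain Monte Carlo (MCMC) moves one state by a kernel that preserves $\pi$. It is exact in the long run, but its output is useless until the chain has found the region where $\pi$ lives. Mean Field Variational Bayes (MFVB) instead minimises $\mathrm{KL}(q\|\pi)$ over product measures $q$.

The Particle MFVB (PMFVB) method of Tran, Tseng and Kohn (2023) puts both in one family. It keeps $M$ particles, and moves each block of each particle by a Markov step in which the other blocks are averaged over the population. With $M=1$ it is a Markov chain for $\pi$, and with $M=\infty$ it is MFVB. Those authors motivate the method by the limitations of MCMC, burn-in among them, and report that a variant outperforms single-chain samplers on non-convex problems.

Existing theory does not explain such an advantage. Quantitative guarantees for particle MFVB concern targets that are log-concave or close to it, and for log-concave targets MCMC is already fast. They also treat $M$ only as a discretisation parameter. We ask whether the particles achieve something that no feasible number of iterations of a single chain can achieve, on the same posterior and from the same start.

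**Our contribution.** We show that they do, in a standard, correctly specified model.

- PMFVB finds the posterior of the spiked tensor model at signal strength $\lambda\ge Cn^{k/4}$, the order conjectured to be optimal for polynomial-time methods (Theorem 1). It uses only likelihood evaluations, with no tempering, restarts or spectral initialisation.
- Gibbs and single-site Metropolis samplers for that posterior fail for $e^n$ steps, up to $\lambda=n^{k/2-\sqrt k-4}$ (Theorem 3). The starting point may depend on the data, and no estimator computed from the run does better. The main tool is a freezing theorem for Gaussian landscapes (Theorem 2).
- The critical number of particles is $n^k/\lambda^2$, up to a power of $n$ that does not depend on $k$. A smaller population is not rescued by exponentially many subsequent Gibbs steps (Corollary 1).

To our knowledge, this is the first exponential separation in favour of a variational method over the Gibbs sampler for the posterior of a standard statistical model.

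**Related work.** Lacker (2023) studies the infinite-particle limit of PMFVB. Du et al. (2024) and Nguyen and Vu (2026) give finite-particle guarantees for a variant. We do not use these results, or the convergence theorem of Tran et al. (2023). Talwar (2019) separates sampling from optimisation on constructed examples.

The spiked tensor model is due to Montanari and Richard (2014). Spectral methods succeed at the scale $n^{k/4}$ (Hopkins et al., 2016; Wein et al., 2019), and low-degree calculations suggest that this exponent is optimal (Kunisky et al., 2019). That smoothing or averaging helps local search is known (Anandkumar et al., 2017). The closest precursor of Theorem 1 is Biroli et al. (2020), who average gradients over replicas and predict this threshold heuristically. Wei et al. (2026) average a Langevin trajectory, and Das and Schramm (2026) reach the threshold with averaged, annealed Glauber and Langevin dynamics. Theorem 1 shows that a general-purpose variational algorithm, run on the posterior itself, has the same power. Theorem 3 shows that averaging along the trajectory cannot work for a single-site chain that targets the posterior.

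On the negative side, Ben Arous et al. (2020) prove that spherical Langevin dynamics fails below the scale $n^{(k-1)/2}$. Their chain starts from the Gibbs measure of the noise and runs at inverse temperature of order $\sqrt n$ in our units, whereas the posterior has inverse temperature $\lambda\ge n^{k/4}$. Bottleneck arguments (Bandeira et al., 2023; Chen et al., 2024) likewise prove slowness from specially chosen starts. Chen et al. (2023) treat a natural start in the planted clique problem. Our proof uses no bottleneck, which is why it covers every cheaply computed start.

We borrow three ideas. Counting linearly independent small increments comes from the smoothed analysis of local search (Etscheid and Röglin, 2017; Angel et al., 2017). Truncated likelihood ratios for adaptive queries appear in Simchowitz et al. (2018). Lemma 4 is a trace version of an inequality of Vybíral (2020).

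**Notation.** The order $k$ is fixed and odd, and all statements are for $n$ sufficiently large. Positive constants $c,C$ depend only on $k$. For $x,y\in\{\pm1\}^n$ put $R(x,y)=\langle x,y\rangle/n$ and $\phi_l(x)=(x/\sqrt n)^{\otimes l}$, so that $\langle\phi_l(x),\phi_l(y)\rangle=R(x,y)^l$. Tensors carry the Euclidean norm, and $P_V$ is the orthogonal projection onto $V$. We write $x_S=\prod_{j\in S}x_j$ and
$$D_iF(x)=\tfrac12\big(F(x)|_{x_i=1}-F(x)|_{x_i=-1}\big).$$
The letter $\xi$ denotes a standard normal variable.

## 2 Preliminaries

### 2.1 The spiked tensor posterior

The parameter $\theta$ has the uniform prior on $\{\pm1\}^n$. We observe
$$Y=\lambda\,\phi_k(\theta)+W,$$
where $\lambda$ is known and the $n^k$ entries of $W$ are independent $N(0,1)$. Put
$$H(x)=\langle Y,\phi_k(x)\rangle=\lambda R(x,\theta)^k+G(x),\qquad G(x)=\langle W,\phi_k(x)\rangle .$$
The posterior is $\pi(x)\propto\exp(\lambda H(x))$. A *likelihood evaluation* is an evaluation of $H$ at one point. The natural unit of cost turns out to be
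$$N_*=n^k/\lambda^2 .$$

### 2.2 Single-site samplers

A *single-site sampler* at inverse temperature $\beta$ starts from $Z_0$. It uses a scan $i_1,i_2,\ldots\in\{0,\ldots,n\}$ and i.i.d. thresholds $\zeta_1,\zeta_2,\ldots$. At step $t$ it proposes the point $Z_t'$ obtained by flipping coordinate $i_t$ of $Z_{t-1}$, where $i_t=0$ means no flip. It accepts when
$$\beta\big(H(Z'_t)-H(Z_{t-1})\big)\ge\zeta_t .$$

We allow two threshold laws. Standard logistic thresholds give the Gibbs sampler, and $\mathbb P(\zeta_t\le z)=\min(1,e^z)$ gives the Metropolis sampler. The scan may be systematic or random. The scan, the thresholds and $(\theta,W,Z_0)$ are mutually independent.

Given the scan, each step preserves the measure proportional to $e^{\beta H}$. This measure is the posterior when $\beta=\lambda$.

## 3 Mean Field Variational Bayes

MFVB minimises $\mathrm{KL}(q\|\pi)$ over $q=q_1\otimes\cdots\otimes q_n$. With the other factors fixed, the optimal $i$th factor is
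$$q_i^*(x_i)\propto e^{h_ix_i},\qquad h_i=\lambda\,\mathbb E_q[D_iH]. \tag{1}$$
Its mean is $\tanh h_i$. The full conditional used by the Gibbs sampler has the same form, with $\lambda D_iH$ evaluated at the current state instead of averaged.

## 4 Particle Mean Field Variational Bayes

PMFVB replaces the expectation in (1) by an average over particles. It then moves each particle for a finite time under a reversible dynamics that targets the estimated factor. For real-valued blocks, Tran et al. (2023) use a Langevin step. For a binary block, the corresponding dynamics redraws the coordinate at rate one. We run it for time $\log 2$ and average over the whole population.

> **Algorithm 1 (PMFVB for binary blocks).** Input: the number of particles $M$ and of sweeps $T$.
>
> 1. Draw $X^1,\ldots,X^M$ independently from the prior.
> 2. In each of $T$ sweeps, for $i=1,\ldots,n$:
>    - compute $\hat h_i=\frac{\lambda}{M}\sum_{a=1}^M D_iH(X^a)$;
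>    - independently for each $a$, with probability $1/2$, redraw $X^a_i\in\{\pm1\}$ with mean $\tanh\hat h_i$.
> 3. Return $\hat q$, the product of the empirical marginals of the particles.

A sweep costs $2nM$ likelihood evaluations, the same order as $M$ independent Gibbs samplers. The only difference is that the particles share their conditional log-odds. For $M=1$, Algorithm 1 is the lazy systematic-scan Gibbs sampler for $\pi$.

## 5 Theoretical analysis of particle MFVB

Probabilities refer jointly to the parameter, the data and the algorithm. All proofs are in Appendix B.

### 5.1 Convergence of the particle MFVB algorithm

**Theorem 1.** *Let $k\ge5$ be odd. There is a constant $C_0\ge1$ with the following property. Suppose that $C_0n^{k/4}\le\lambda\le n^{k/2}$, that $M\ge n^5N_*$ is bounded by a polynomial in $n$, and that $T=1+\lceil2\log_2(nM)\rceil$. Then, with probability tending to one, Algorithm 1 ends with every particle equal to $\theta$, and*
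$$\mathrm{KL}(\hat q\|\pi)\le e^{-n}.$$

In particular, $\hat q$ is within $e^{-n}$ of the global minimum of the non-convex MFVB objective.

Most of the work is done in the first sweep. Coordinates that have not yet been visited have mean zero, so each update involves, up to Monte Carlo error, a fresh part of the data. The overlap with $\theta$ then satisfies a growth inequality that blows up before the sweep ends. The partial step keeps the signal ahead of the noise.

### 5.2 Burn-in of the Gibbs sampler

We first describe what a cold sampler does on pure noise.

**Theorem 2.** *Let $k\ge49$ be odd, let $Y=W$, and let $\beta\ge4n^{\sqrt k+5}$. Run a single-site sampler from a point $Z_0$ that may depend arbitrarily on $W$. With probability at least $1-4e^{-n}$,*
$$\dim\operatorname{span}\{\phi_k(x):x\text{ is visited or proposed in the first }e^n\text{ steps}\}\le n^{2\sqrt k+7}.$$

The tensors $\phi_k(x)$, over all $x$, span a space of dimension of order $n^k$. So the sampler never looks at most of the data. The difficulty is to control long runs of moves that barely change $G$. We do not bound the length of such runs. We show instead that they lie on the zero set of many low-degree polynomials.

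**Theorem 3.** *Let $k\ge49$ be odd and $n^{k/4}\le\lambda\le n^{k/2-\sqrt k-4}$. Let $\beta=\lambda$, or more generally $\beta\ge4n^{\sqrt k+5}$. Let $Z_0$ be the output of any randomised algorithm that sees the data only through at most $n^{-2}N_*$ likelihood evaluations. Then every single-site sampler satisfies*
$$\mathbb P\Big(\max_{t\le e^n}|R(Z_t,\theta)|>n^{-1/4}\Big)\le\exp(-cn^{1/k}).$$
*The same bound holds for $|R(\hat\theta,\theta)|$, where $\hat\theta\in\{\pm1\}^n$ is any estimator computed from this run and the likelihood values it has seen.*

A draw from the prior is an admissible $Z_0$. So is the result of simulated annealing or a mode search that stays within the budget.

### 5.3 The number of particles

**Corollary 1.** *Let $k\ge49$ be odd and $C_0n^{k/4}\le\lambda\le n^{k/2-\sqrt k-4}$.*

1. *With $M=\lceil n^5N_*\rceil$, Algorithm 1 uses $O(n^6N_*\log n)$ likelihood evaluations, and $\|\hat q-\pi\|_{TV}\to0$ in probability.*
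2. *For the Gibbs sampler started from the prior, $\min_{t\le e^n}\|\mathrm{Law}(Z_t\mid Y)-\pi\|_{TV}\to1$ in probability. With probability tending to one, none of polynomially many independent runs reaches overlap above $n^{-1/4}$ within $e^n$ steps.*
3. *Let $M\le n^{-4}N_*$. Run Algorithm 1 for at most $n/2$ sweeps, then continue each particle as a Gibbs sampler for $e^n$ steps. With probability tending to one, none of these samplers reaches overlap above $n^{-1/4}$.*

## 6 Discussion

In this model the number of particles is a resource that Gibbs iterations cannot replace. The same $M$ chains find the posterior in logarithmically many sweeps if they share their conditional log-odds, and fail for exponentially many steps if they do not.

The results have several limits. The order $k$ must be large, and the upper end of our range falls short of the expected threshold $n^{(k-1)/2}$ by a factor $n^{O(\sqrt k)}$. The posterior is asymptotically a point mass, so the comparison concerns burn-in and not variational variances. As with partial-trace methods, the first sweep relies on tensor entries with repeated indices. Theorem 3 does not cover chains run for a long time at a much higher temperature.

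Two questions remain open. The first is whether Algorithm 1 itself, with $1<M\ll N_*$, fails for exponentially many sweeps. The second is whether the separation holds for real-valued parameters and Langevin steps. Lemma 3 below uses the discreteness of the state space in an essential way.

## Appendix A: Derivations for the spiked tensor model

For $S\subset\{1,\ldots,n\}$, let $\omega_S$ be the fraction of multi-indices in $\{1,\ldots,n\}^k$ in which exactly the elements of $S$ occur an odd number of times. It vanishes unless $|S|$ is odd and at most $k$. Grouping multi-indices gives
$$R(x,y)^k=\sum_S\omega_Sx_Sy_S,\qquad G(x)=\sum_S\sqrt{\omega_S}\,g_Sx_S, \tag{2}$$
with independent $g_S\sim N(0,1)$. For $|S|=l$,
$$\omega_{\{i\}}\ge n^{-(k+1)/2},\qquad \omega_S\le\frac{k!}{(k-l)!}\,\mathbb E[\xi^{k-l}]\;n^{-(k+l)/2}. \tag{3}$$
For the first bound, put $i$ first and follow it by pairs of equal indices. For the second, choose a position for each element of $S$, a perfect matching of the other positions, and an index for each pair.

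Define
$$f(u)=k\,\mathbb E(u+\xi)^{k-1}.$$
This polynomial is even and increasing on $[0,\infty)$. It satisfies $f\ge1$, $f(u)\ge c(1+|u|)^2$ and $|f'|\le Cf$.

Let $m\in\mathbb R^n$ and $v=\sum_jm_j^2$. Then $\sum_{|A|=l-1}m_A^2\le v^{l-1}/(l-1)!$. By (3) and the binomial theorem,
$$\sum_{S\ni i}\omega_S\,m_{S\setminus\{i\}}^2\le n^{-(k+1)/2}f(v/\sqrt n). \tag{4}$$

If $\theta=(1,\ldots,1)$ and $z_i(x)=\sum_{j\ne i}x_j$, then, since $k$ is odd,
$$D_iR(x,\theta)^k=\frac{(z_i+1)^k-(z_i-1)^k}{2n^k}\ge\frac{k\,z_i^{k-1}}{n^k}. \tag{5}$$

Finally, $G(x)$ has variance $1$ and $D_iG(x)$ has variance at most $k/n$. Gaussian tails and a union bound give
$$\mathbb P\big(\max_x|G(x)|>2\sqrt n\big)\le e^{-n},\qquad\mathbb P\big(\max_{i,x}|D_iG(x)|>2\sqrt k\big)\le e^{-n}. \tag{6}$$

## Appendix B: Technical proofs

### B.1 Proof of Theorem 1

By sign symmetry we may take $\theta=(1,\ldots,1)$.

The randomness of the first sweep consists of the initial particles, the coins deciding which entries are redrawn, and independent uniform variables $U^a_j$ on $[-1,1]$. A redraw with mean $\mu_j$ equals $\operatorname{sign}(\mu_j-U^a_j)$. Call these the *auxiliary variables*.

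For $\mu\in[-1,1]^n$ and $i\le n+1$, let $X^a(\mu,i)$ be particle $a$ after the coordinates $j<i$ have been updated with means $\mu_j$. For fixed $\mu$ these particles are i.i.d. with independent coordinates. The coordinate means are $m_j=\mu_j/2$ for $j<i$ and $0$ for $j\ge i$. Before its $i$th update, the algorithm holds the particles $X^a(\tanh\hat h,i)$.

**Lemma 1.** *For a fixed function $F$ with $|F|\le B$,*
$$\mathbb E\sup_\mu\Big|\frac1M\sum_aF(X^a(\mu,i))-\mathbb EF(X^1(\mu,i))\Big|^2\le\frac{CB^2n\log (M+1)}{M}.$$

*Proof.* By symmetrisation, the left side is at most $4\,\mathbb E\sup_\mu|M^{-1}\sum_a\varepsilon_aF(X^a(\mu,i))|^2$, with independent random signs $\varepsilon_a$. Given the auxiliary variables, at most $(M+1)^n$ populations occur as $\mu$ varies. Each gives a sub-Gaussian sum with variance proxy $B^2/M$. Apply the maximal inequality for sub-Gaussian variables. ∎

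**Lemma 2.** *If $h\sim N(s,\sigma^2)$ with $s\ge0.9\,\sigma^2>0$, then*
$$\mathbb E\tanh h\ge0.9\,\mathbb E\tanh^2h,\qquad\mathbb E\tanh h\ge c\min(1,s).$$

*Proof.* We have $\mathbb E[\operatorname{sign}h\mid|h|]=\tanh(s|h|/\sigma^2)\ge0.9\tanh|h|$, which gives the first bound.

For the second, write $2\,\mathbb E\tanh h=\mathbb E[\tanh(\sigma|\xi|+s)-\tanh(\sigma|\xi|-s)]$. The integrand is nonnegative. On $\{|\xi|\le1/2\}$ it is at least $2s/\cosh^2 2$ if $s\le1$, and at least $\tanh1$ if $s\ge1$. ∎

*Proof of Theorem 1.*

**Step 1: decomposition of the field.** Put $\alpha=\lambda^2n^{-(k+1)/2}$, $u_i=\sum_{j\le i}m_j$ and $v_i=\sum_{j\le i}m_j^2$. The $i$th field computed from the particles $X^a(\mu,i)$ equals $s_i(\mu)+\nu_i(\mu)+e_i(\mu)$, where
$$s_i=\frac{\lambda^2}M\sum_aD_iR(X^a(\mu,i),\theta)^k,\qquad \nu_i=\lambda\sum_{S:\,\max S=i}\sqrt{\omega_S}\,g_S\,m_{S\setminus\{i\}} .$$
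Here $\nu_i$ is the exact mean of $\lambda D_iG$ under the product law, and $e_i$ is the Monte Carlo error in that mean. For fixed $\mu$, the variance $\sigma_i^2$ of $\nu_i$ is at most $\alpha f(v_{i-1}/\sqrt n)$ by (4).

The error $e_i$ involves no singleton coefficient $g_{\{j\}}$. Since $\mathbb E\max_x|D_iG(x)|^2\le C$, Lemma 1 applied conditionally on $W$ gives
$$\mathbb E\sup_\mu e_i(\mu)^2\le C\lambda^2n\log M/M. \tag{7}$$

Next apply Lemma 1 to the $O(n^2)$ indicators $\mathbf 1\{z_i\le t\}$, where $z_{n+1}$ is the sum of all coordinates. As $M\ge n^5$, there is an event $\mathcal A$, depending only on the auxiliary variables, with $\mathbb P(\mathcal A)\to1$ and the following property. For all $\mu$ and $i$, the empirical and exact distribution functions of $z_i$ differ by at most $n^{-1/2}$.

We claim that on $\mathcal A$, for all $\mu$ and $i\le n$,
$$v_{i-1}\le u_{i-1}+n^{1/3}\quad\Longrightarrow\quad s_i\ge0.95\,\alpha f(u_{i-1}/\sqrt n)\ge0.9\,\sigma_i^2 . \tag{8}$$
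The second inequality follows from $|f'|\le Cf$. Suppose the first fails along a sequence with $n\to\infty$. Pass to a subsequence on which $u_{i-1}/\sqrt n\to u\in[0,\infty]$.

- If $u<\infty$, then $v_{i-1}=o(n)$. By the central limit theorem, the empirical law of $z_i/\sqrt n$ converges to that of $u+\xi$.
- If $u=\infty$, then by Chebyshev's inequality the empirical law of $z_i/u_{i-1}$ converges to the point mass at $1$.

In both cases (5) and Fatou's lemma give $\liminf s_i/(\alpha f(u_{i-1}/\sqrt n))\ge1$, a contradiction.

Let $\bar u=M^{-1}\sum_{a,j}X^a_j$. On $\mathcal A$, the first sweep ends with $\bar u\ge u_n-2\sqrt n$. Steps 2 and 3 show that, for some $c_1>0$,
$$\mathbb P(\bar u\ge c_1n\text{ after the first sweep})\to1. \tag{9}$$

**Step 2: the case $\lambda^2\ge n^{k/2+2}$.** Here $\alpha\ge n^{3/2}$. Take $\mu=(1,\ldots,1)$, for which $v_{i-1}\le u_{i-1}$. Chebyshev's inequality and (7) give
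$$\mathbb P\big(|\nu_i|>\tfrac14\alpha f(u_{i-1}/\sqrt n)\big)\le16/\alpha,\qquad\mathbb P(|e_i|>\alpha/4)\le Cn^2N_*\log M/M .$$
Both bounds are $o(1/n)$. With (8), all $n$ fields at this $\mu$ are therefore at least $0.45\alpha\ge n$, with probability tending to one.

Also, all $U^a_j<\tanh n$ with probability at least $1-nMe^{-2n}$. On these events, induction on $i$ shows that the algorithm holds exactly the particles $X^a(\mu,i)$. As $u_n=n/2$, (9) follows.

**Step 3: the case $\lambda^2<n^{k/2+2}$.** Now $M\ge n^{k/2+3}$. Define *ideal* fields recursively by dropping the error:
$$h_i=s_i(\tanh h)+\nu_i(\tanh h).$$
The right side involves only $h_1,\ldots,h_{i-1}$.

Condition on the auxiliary variables, on all $g_S$ with $|S|>1$, and on the earlier fields. In both the ideal and the actual recursion, the $i$th field is then Gaussian with variance $\lambda^2\omega_{\{i\}}\ge\alpha$, because $g_{\{i\}}$ enters no earlier field. For the same earlier fields, the two means differ by $e_i$. By the chain rule and (7), the KL divergence between the two joint laws of fields and auxiliary variables is at most
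$$\sum_i\frac{\mathbb E\sup_\mu e_i^2}{2\alpha}\le\frac{Cn^{(k+5)/2}\log M}{M}\to0 .$$
By Pinsker's inequality, it suffices to prove (9) for the ideal fields.

Fix auxiliary variables in $\mathcal A$, and let $\mathcal F_i=\sigma(g_S:\max S\le i)$. The ideal fields are adapted to this filtration. Given $\mathcal F_{i-1}$, we have $h_i\sim N(s_i,\sigma_i^2)$, and $m_i=\frac12\tanh h_i$. Put
$$b_i=\mathbb E[\tanh h_i\mid\mathcal F_{i-1}]\ge0,\qquad B_i=\sum_{j\le i}b_j .$$
Let $\tau$ be the first $i$ with $u_i-v_i<B_i/10-n^{1/3}$.

For $i\le\tau$, both (8) and Lemma 2 apply. The increment $\eta_i=m_i-m_i^2$ satisfies $|\eta_i|\le\frac34|\tanh h_i|$. Hence
$$\mathbb E[\eta_i\mid\mathcal F_{i-1}]\ge\Big(\frac12-\frac1{3.6}\Big)b_i\ge0.2\,b_i,\qquad\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]\le b_i .$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{-\eta_i/10}\mid\mathcal F_{i-1}]\le e^{-b_i/100}$. So $\exp(B_i/100-(u_i-v_i)/10)$, stopped at $\tau$, is a supermartingale, and
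$$\mathbb P(\tau\le n)\le\exp(-n^{1/3}/10).$$

On $\{\tau>n\}$ we have $u_i\ge B_i/10-n^{1/3}$ for all $i$. Put $y_i=\sqrt n+B_i$. Since $\alpha\ge C_0^2/\sqrt n$, (8) and Lemma 2 give
$$y_i-y_{i-1}\ge c_2\min\big\{1,\;C_0^2\,n^{-3/2}y_{i-1}^2\big\},$$
where $c_2\in(0,1)$ does not depend on $C_0$. The sequence therefore passes from $2^l\sqrt n$ to $2^{l+1}\sqrt n$ in at most
$$1+c_2^{-1}\big(2^l\sqrt n+2^{-l}n/C_0^2\big)$$
steps. The sum of these bounds over all $l\ge0$ with $2^l\sqrt n\le c_2n/8$ is at most $\log_2n+n/4+2n/(c_2C_0^2)$. This is less than $n$ if $C_0^2\ge8/c_2$. Then $y_n\ge c_2n/8$, so $u_n\ge cn$, and (9) follows.

**Step 4: later sweeps.** Assume $\max_{i,x}|D_iG|\le2\sqrt k$, as (6) allows. While $\bar u\ge c_1n$, (5) and Jensen's inequality give
$$\hat h_i\ge k(c_1/2)^{k-1}\lambda^2/n-2\sqrt k\,\lambda\ge n,$$
because $\lambda\ge n^{5/4}$. Each redraw then equals $+1$ except with probability at most $e^{-2n}$, and such redraws do not decrease $\bar u$. So, with probability tending to one, every later redraw equals $+1$. The probability that some entry is never redrawn after the first sweep is at most $nM2^{-(T-1)}\to0$. Hence all particles end at $\theta$.

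**Step 5: the posterior.** For $x\ne\theta$ put $\Delta=1-R(x,\theta)^k\ge2/n$. Then $H(\theta)-H(x)\sim N(\lambda\Delta,2\Delta)$, which is below $\lambda\Delta/2$ with probability at most $e^{-\lambda^2/(8n)}$. Since $\lambda^2\ge n^{5/2}$, a union bound shows that, with probability tending to one,
$$\mathrm{KL}(\delta_\theta\|\pi)\le\sum_{x\ne\theta}\frac{\pi(x)}{\pi(\theta)}\le2^ne^{-\lambda^2/n}\le e^{-n}.$$
∎

### B.2 Proof of Theorem 2

Put
$$p=\lfloor\sqrt k\rfloor,\qquad\rho=\lfloor n/5\rfloor,\qquad\delta=n^{-p-4}.$$
Note that $2p+2\le k$. For a set $F$ of points, let $\operatorname{rank}_lF=\dim\operatorname{span}\phi_l(F)$.

Fix a level $L\in\mathbb R$. Call a point $x$ *low* if $G(x)<L$, *flat* if $L\le G(x)\le L+3\delta$, and *high* otherwise.

An *exploration* is a deterministic rule that queries distinct points. It begins at a fixed point $x_0$, and afterwards queries only neighbours of flat points already found. At a flat point it learns the value of $G$. At a low point it learns only that the point is low. It stops at the first high point, and may stop earlier.

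**Lemma 3.** *Let $F$ be the set of flat points found by an exploration. Except with probability at most $\exp(-cn\log n)$, we have $\operatorname{rank}_pF\le\rho$ and some coordinate is constant on $F$.*

*Proof.* Stop the exploration when $\operatorname{rank}_pF$ reaches $\rho+1$. Below, $F$ denotes the current set of flat points.

**The exploration stays local.** A new flat point $y$ makes at most one more coordinate non-constant on $F$. Suppose it does so for coordinate $i$, while coordinate $j$ remains constant. The degree-$p$ form
$$(x_ix_{0,i}-x_jx_{0,j})\,\langle x,y\rangle^{p-1}$$
vanishes at the earlier flat points but not at $y$, so the rank increases. By induction, while $\operatorname{rank}_pF\le\rho$, at most $\rho-1$ coordinates are non-constant. Every query thus lies within Hamming distance $\rho$ of $x_0$. Any two distinct queries satisfy
$$0<R(x,y)\le r_0:=1-2/n. \tag{10}$$

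**A perturbation that preserves the past.** For the next query $y$, let $d$ be the distance from $\phi_p(y)$ to $\operatorname{span}\phi_p(F)$. Call the query *robust* if $d^2\ge n^{-p-1}$.

For a robust query, let $P$ be the component of $\phi_p(y)$ orthogonal to that span, divided by $d^2$. Define
$$Q=\frac{\phi_2(y)-r_0^2I}{1-r_0^2},\qquad\Psi=P\otimes P\otimes Q\otimes\phi_{k-2p-2}(y).$$
Since $|P|^2\le n^{p+1}$ and $|Q|\le n^{3/2}$, we have $|\Psi|\le n^{p+5/2}$. Adding $\Psi$ to $W$ adds to $G$ the function
$$\psi(x)=\langle P,\phi_p(x)\rangle^2\;\frac{R(x,y)^2-r_0^2}{1-r_0^2}\;R(x,y)^{k-2p-2}.$$
This function equals $1$ at $y$ and vanishes on $F$. By (10), it is nonpositive at every earlier low point. Hence adding $s\Psi$ to $W$, for any $s\ge0$, changes no earlier answer and raises $G(y)$ by $s$.

The tensor $\Psi$ is determined by $y$ and at most $\rho$ further points, so it takes at most $e^{n^2}$ values. Let $\mathcal G$ be the event that $\langle W,\Psi\rangle\le2n|\Psi|$ for all of them. Then $\mathbb P(\mathcal G^c)\le e^{-n^2}$.

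**A robust query that is not low is rarely flat.** A *pattern* is a finite list of queries, each marked low or flat, followed by a robust query $y$. A pattern determines $\Psi$. Let $E$ be the event that the exploration follows the pattern, and put $A=E\cap\{y\text{ flat}\}\cap\mathcal G$. Regard these events as sets of tensors $W$.

Consider the translates $A+4\delta l\Psi$ for $0\le l<\lfloor\sqrt n/4\rfloor$. They lie in $E\cap\{y\text{ not low}\}$. They are disjoint, because $G(y)\in[L+4\delta l,\,L+4\delta l+3\delta]$ on the $l$th one. Each shift has norm at most $1/n$, so on $\mathcal G$ it multiplies the Gaussian density by at least $e^{-3}$. Therefore
$$\mathbb P(E,\ y\text{ flat},\ \mathcal G)\le n^{-1/3}\,\mathbb P(E,\ y\text{ not low}). \tag{11}$$

Let $a_r$ be the probability that at least $r$ robust queries are flat. Sum (11) over the patterns whose list contains exactly $r-1$ robust flat queries. The events on the right are disjoint, since a robust query that is not low either ends the exploration or raises the count. Hence
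$$a_r\le n^{-1/3}a_{r-1}+e^{-n^2},\qquad\text{and so}\qquad a_r\le n^{-r/3}+2e^{-n^2}. \tag{12}$$

**Large rank forces many robust flat queries.** Suppose the rank reaches $\rho+1$. Let $y_0,\ldots,y_\rho$ be the flat points at which it increased, with distances $d_0,\ldots,d_\rho\in(0,1]$. Then
$$\prod_td_t^2=\det\big(R(y_s,y_t)^p\big)_{s,t}\ge n^{-p(\rho+1)},$$
because $(\langle y_s,y_t\rangle^p)_{s,t}$ is a positive definite integer matrix. So at most $p(\rho+1)/(p+1)$ of these queries are not robust, and at least $(\rho+1)/(p+1)$ are robust. Now apply (12). ∎

*Proof of Theorem 2.* Given $W$ and the scan, every step preserves the measure $e^{\beta G}$. So for $s<t$,
$$\mathbb P(Z_t=y\mid Z_s=x)\le e^{\beta(G(y)-G(x))}.$$
Thus $\beta G(Z_t)\ge\beta G(Z_s)-4n$ for all $s<t\le e^n$, except with probability at most $e^{2n}2^ne^{-4n}\le e^{-n}$. Also $\zeta_t\le2n$ for all $t\le e^n$, except with probability at most $e^{-n}$.

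Recall (6) and that $\beta\delta\ge4n$. Outside an event of probability at most $3e^{-n}$, we obtain
$$\max_x|G(x)|\le2\sqrt n,\qquad G(Z_t)\ge G(Z_s)-\delta,\qquad G(Z_t)\ge G(Z_t')-\delta \tag{13}$$
for all $s<t\le e^n$.

**Stages.** Divide the run into stages, the first starting at time $0$. A stage starting at time $s$ has level $L=\delta(\lfloor G(Z_s)/\delta\rfloor-1)$, so that $L+\delta\le G(Z_s)<L+2\delta$. It ends at the first $t>s$ for which $Z'_t$ is high, and the next stage starts at that time.

By (13), no low proposal is accepted during a stage, and the next level is at least $L+\delta$. All levels lie in $\delta\mathbb Z\cap[-2\sqrt n-2\delta,\,2\sqrt n]$. Hence there are at most $5\sqrt n/\delta$ stages.

**Each stage is an exploration.** Condition on the scan and the thresholds, which are independent of $W$. For each time $s\le e^n$, point $x$ and level $L$ in the above set, consider the following exploration. It runs the sampler from $x$ at time $s$, rejects all low proposals, and stops at a high proposal or at time $e^n$. Repeated proposals reuse stored answers.

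On (13), every stage coincides with one of these explorations. There are only $e^{O(n)}$ of them. So, outside a further event of probability at most $e^{-n}$, the conclusion of Lemma 3 holds for the flat set $F$ of every stage.

**Counting dimensions.** Put $p'=\lceil k/p\rceil$ and write $k=(p'-1)p+l$ with $1\le l\le p$. Some coordinate is constant on $F$, so on $F$ the tensor $\phi_l(x)$ is a fixed linear image of $\phi_p(x)$. Hence $\operatorname{rank}_lF\le\rho$. Since $\phi_k=\phi_p^{\otimes(p'-1)}\otimes\phi_l$, it follows that $\operatorname{rank}_kF\le\rho^{p'}$.

Flipping a given coordinate acts linearly on $\phi_k$. So the states and proposals of one stage span at most $(n+1)\rho^{p'}$ dimensions. The total over all stages is at most
$$5n^{p+9/2}(n+1)\rho^{p'}\le n^{p+p'+6}.$$

It remains to check that $p+p'\le2\sqrt k+1$. If $k\le p^2+p$, then $p'\le p+1$. Otherwise $p'=p+2$ and $\sqrt k>p+\frac12$. ∎

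### B.3 Proofs of Theorem 3 and Corollary 1

**Lemma 4.** *Let $V=\operatorname{span}\{\phi_k(x^1),\ldots,\phi_k(x^D)\}$ for fixed points $x^b\in\{\pm1\}^n$, and let $\theta$ be uniform. Then*
$$\mathbb E|P_V\phi_k(\theta)|^2\le CDn^{-k}.$$

*Proof.* Write $\mathcal H_l=(\mathbb R^n)^{\otimes l}$. For $k=l+2t$, let $T_l:\mathcal H_l\otimes\mathcal H_t\otimes\mathcal H_t\to\mathcal H_l$ be the contraction of the last two factors. Then $T_l\phi_k(x)=\phi_l(x)$.

For $w=\sum_bc_b\phi_k(x^b)$, put $\hat c_S=\sum_bc_bx^b_S$. Keeping only the entries with distinct indices gives $|T_lw|^2\ge n^{-l}\sum_{|S|=l}\hat c_S^2$. By (2) and (3),
$$\mathbb E\langle w,\phi_k(\theta)\rangle^2=\sum_S\omega_S^2\hat c_S^2\le Cn^{-k}\sum_{l\le k,\ l\text{ odd}}|T_lw|^2 .$$
After summing over an orthonormal basis of $V$, it suffices to show that $\|T_lP_V\|_{HS}^2\le D$.

Let $U$ be the span of the tensors $\phi_{l+t}(x^b)$, so that $V\subset U\otimes\mathcal H_t$. Let $e$ and $e'$ run over orthonormal bases of $\mathcal H_l$ and $\mathcal H_t$. Since $T_l^*e=\sum_{e'}e\otimes e'\otimes e'$,
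$$\|T_lP_V\|_{HS}^2\le\sum_e|(P_U\otimes I)T_l^*e|^2=\sum_{e,e'}|P_U(e\otimes e')|^2=\dim U\le D.$$
∎

Let $\mathbb P_0$ be the law under which $Y=W$ and $\theta$ is uniform and independent of everything else.

**Lemma 5.** *Consider a randomised algorithm that sees the data only through finitely many adaptive evaluations of $H$. Let $V$ be the span of the tensors $\phi_k(x)$ at the evaluated points. Suppose that $\mathbb P_0(\dim V>2N_*/n)\le4e^{-n}$. Then, with $\mathbb P$-probability at least $1-\exp(-cn^{1/k})$, every evaluated point satisfies $|R(x,\theta)|\le\lambda^{-1/k}$.*

*Proof.* Put $\Gamma=\lambda^2|P_V\phi_k(\theta)|^2$. An evaluated point satisfies $\lambda^2R(x,\theta)^{2k}\le\Gamma$, so it suffices to bound $\mathbb P(\Gamma>1)$.

Under $\mathbb P_0$, the space $V$ is independent of $\theta$. Given $V$, the variable $\Gamma$ is a sum of squares of polynomials in $\theta$ of degree at most $k$. Such a polynomial $F$ satisfies the hypercontractive inequality $\|F\|_{2r}\le(2r-1)^{k/2}\|F\|_2$ for $r\ge1$ (O'Donnell, 2014, Chapter 9). If $\dim V\le2N_*/n$, Lemma 4 therefore gives $\|\Gamma\|_r\le C(2r)^k/n$. Markov's inequality with $r=cn^{1/k}$ yields
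$$\mathbb P_0(\Gamma>1)\le e^{-cn^{1/k}}+4e^{-n}. \tag{14}$$

Now fix $\theta$ and the algorithm's randomness, and apply Gram–Schmidt to the evaluated tensors. The algorithm then observes variables $w_b=\langle Y,e_b\rangle$, where the $e_b$ are orthonormal and each is determined by the earlier observations. Given the past, $w_b$ is $N(0,1)$ under $\mathbb P_0$. Under $\mathbb P$ it is $N(\gamma_b,1)$, with $\gamma_b=\lambda\langle\phi_k(\theta),e_b\rangle$. Moreover $\Gamma=\sum_b\gamma_b^2$.

Stop just before the first observation that would make $\sum_b\gamma_b^2$ exceed $1$. The event $\{\Gamma>1\}$ is determined by the stopped observations. Their likelihood ratio is $\Lambda=\exp\sum_b(\gamma_bw_b-\gamma_b^2/2)$, and
$$\mathbb E_0\Lambda^2\le e\;\mathbb E_0\exp\sum_b(2\gamma_bw_b-2\gamma_b^2)=e .$$
After averaging over $\theta$ and the algorithm's randomness, the Cauchy–Schwarz inequality gives $\mathbb P(\Gamma>1)\le(e\,\mathbb P_0(\Gamma>1))^{1/2}$. Combine this with (14) and decrease $c$. ∎

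*Proof of Theorem 3.* For $k\ge49$ we have $k/4>\sqrt k+5$, so $\beta=\lambda$ satisfies the condition on $\beta$.

Regard the initialisation, the sampler and one final evaluation at $\hat\theta$ as a single algorithm. Under $\mathbb P_0$, Theorem 2 shows that, except with probability at most $4e^{-n}$,
$$\dim V\le n^{-2}N_*+n^{2\sqrt k+7}+1\le2N_*/n .$$
The last inequality uses $N_*\ge n^{2\sqrt k+8}$. Lemma 5 now applies, and $\lambda^{-1/k}\le n^{-1/4}$. ∎

*Proof of Corollary 1.* Part 1 is Theorem 1 together with Pinsker's inequality.

For Part 2, the total variation distance at time $t$ is at least $\pi(\theta)-\mathbb P(Z_t=\theta\mid Y,\theta)$. The first term tends to one by Step 5 in the proof of Theorem 1. The maximum of the second over $t\le e^n$ has expectation at most $\exp(-cn^{1/k})$ by Theorem 3. The statement about independent runs follows by a union bound.

In Part 3, Algorithm 1 uses at most $n^2M\le n^{-2}N_*$ evaluations. Each particle is therefore an admissible starting point in Theorem 3, and a union bound over the particles completes the proof. ∎
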